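# THE BEST DESCRIPTION OF A LOCALLY CONTRACTIBLE FEASIBLE SET FOR THE MULTIOBJECTIVE APPROXIMATE GRADIENT PROJECTION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Whether a point satisfies the Multiobjective Approximate Gradient Projection (MAGP) condition depends on the constraints chosen to describe the feasible set. We ask whether there is a best choice. For every closed, locally contractible set $\Omega\subset\mathbb R^n$ we construct one $C^\infty$ inequality, with $2n+2$ auxiliary variables, that is best for all $C^1$ objectives on $\mathbb R^n$ at once: its only MAGP points are those that occur in every $C^1$ description of $\Omega$. These are the points at which some weighted sum of the objectives has zero weak slope on $\Omega$. A knotted surface in $\mathbb R^4$ shows that auxiliary variables are needed. We also prove that no algorithm decides whether a given point is MAGP in every description, even for linear programs with complementarity constraints.

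## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be nonempty and closed, and let $F=(f_1,\dots,f_r):\mathbb R^n\to\mathbb R^r$ be of class $C^1$. We study the problem

$$\text{Minimize } F(x)\ \text{ subject to } x\in\Omega. \tag{1}$$

Ramos, Sánchez and Schuverdt [15] defined MAGP by extending the AGP condition of Martínez and Svaiter [12] to (1). They proved that local weak Pareto points satisfy it for any $C^1$ constraints defining $\Omega$, and that it implies weak regularity under the Cone-Continuity Property of [1].

Which other points satisfy MAGP depends on the constraints. If a line in $\mathbb R^2$ is written as $x_1=0$, the MAGP points are the usual stationary points. If it is written as $x_1=0$, $x_1x_2=0$, as in [3], every feasible point is MAGP for every objective. For fixed constraints, [2] determines when AGP implies KKT for all objectives, and [14] develops a related theory with limiting normals. Here we fix $\Omega$ and vary the constraints. Which MAGP points can be removed in this way? Can one choice of constraints remove all of them before the objective is known?

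**Definition 1** *A description of $\Omega$ with $k\ge0$ auxiliary variables is a system $h(x,z)=0$, $g(x,z)\le0$ of finitely many $C^1$ constraints on $\mathbb R^n\times\mathbb R^k$ whose solution set is the graph of a continuous map $\zeta:\Omega\to\mathbb R^k$. The objective remains $F(x)$.*

This includes the usual reformulations with slack variables. Given a description, $w=(x,z)$ and $\gamma\in[-\infty,0]$, let $D(w,\gamma)$ be the set of $v\in\mathbb R^{n+k}$ such that

1. $\nabla h_i(w)^Tv=0$ for all $i$;
2. $\nabla g_j(w)^Tv\le0$ whenever $g_j(w)\ge0$;
3. $g_j(w)+\nabla g_j(w)^Tv\le0$ whenever $\gamma<g_j(w)<0$.

For $\theta$ in the unit simplex $\Delta\subset\mathbb R^r$, and with $P$ denoting Euclidean projection, put

$$d(w,\theta,\gamma)=P_{D(w,\gamma)}\Big(-\sum_{l=1}^r\theta_l\nabla f_l(x),\,0\Big).$$

The *residual* $\rho_\gamma(x^*)$ of $x^*\in\Omega$ is the infimum of $\liminf_i\|d(w^i,\theta^i,\gamma)\|$ over all sequences $w^i\to(x^*,\zeta(x^*))$ and $\theta^i\in\Delta$. The condition $MAGP(\gamma)$ of [15] is equivalent to $\rho_\gamma(x^*)=0$.

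The answer is expressed by a cone that depends only on $\Omega$. We write $B(x,\varepsilon)$ for closed balls.

**Definition 2** *For $x\in\Omega$, let $N(x)$ be the set of $\nu\in\mathbb R^n$ for which there do not exist $\sigma,\varepsilon>0$ and a continuous map $H:(\Omega\cap B(x,\varepsilon))\times[0,\varepsilon]\to\Omega$ satisfying*

$$\|H(y,t)-y\|\le t,\qquad \langle\nu,H(y,t)-y\rangle\ge\sigma t. \tag{2}$$

This is a restatement of a known notion. For $f\in C^1$, the inclusion $-\nabla f(x)\in N(x)$ says that $f|_\Omega$ has zero *weak slope* at $x$, in the sense of Degiovanni and Marzocchi [4]; see also [7, 10].

Each $N(x)$ is a cone containing $0$, and it need not be convex. Its graph $\operatorname{gph}N$ is closed, since a map satisfying (2) also serves for nearby pairs $(x,\nu)$. The cone contains the Fréchet normals to $\Omega$, and hence the limiting normals.

We assume that $\Omega$ is locally contractible. Then there are an open set $U\supset\Omega$ and a continuous map $R:U\to\Omega$ that is the identity on $\Omega$ [5, IV.8], and this is the only consequence we use. The assumption holds for convex sets and, by triangulation [11], for sets defined by analytic or semialgebraic constraints. No constraint qualification is required.

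**Theorem 1** *Let $\Omega\subset\mathbb R^n$ be nonempty, closed and locally contractible.*

*(a) For every description of $\Omega$, every $F\in C^1$, every $\gamma\in[-\infty,0]$ and every $x^*\in\Omega$,*

$$\rho_\gamma(x^*)\le\operatorname{dist}\big(0,\ \operatorname{co}\{\nabla f_1(x^*),\dots,\nabla f_r(x^*)\}+N(x^*)\big). \tag{3}$$

*(b) There is a $C^\infty$ function $G:\mathbb R^n\times\mathbb R^{2n+2}\to[0,\infty)$ with zero set $\Omega\times\{0\}$ such that, for the description $G\le0$, equality holds in (3) for all $r$, $F$, $\gamma$ and $x^*$.*

Part (a), proved in Section 2, is a deformation argument. It is in the spirit of the microsupport estimates of Kashiwara and Schapira [9], and of the theorem of [8] that, under a constraint qualification, C-stationary points govern the topology of sublevel sets in programs with complementarity constraints.

The main result is (b), proved in Section 3. Its proof adapts two ideas from topology: generating families, and Mather's replacement of a space by a mapping torus [13]. Section 4 shows that auxiliary variables are needed and proves the undecidability result.

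## 2 MAGP POINTS THAT OCCUR IN EVERY DESCRIPTION

Fix a description and put $Q=\|h\|^2+\|g_+\|^2$. This is a $C^1$ function whose zero set is the graph of $\zeta$. The set $D(w,0)$ is a closed convex cone, and

$$\nabla Q(w)^Tv\le0\quad\text{for all } v\in D(w,0). \tag{4}$$

Moreover $0\in D(w,\gamma)\subset D(w,0)$. For $d=P_{D(w,\gamma)}(u)$ we therefore have $\|d\|^2\le\langle u,d\rangle\le\langle P_{D(w,0)}(u),d\rangle$, so that

$$\|P_{D(w,\gamma)}(u)\|\le\|P_{D(w,0)}(u)\|. \tag{5}$$

**Lemma 1** *Let $\Omega$ be as in Theorem 1 and let $\nu\in N(x^*)$. Then $P_{D(w^i,0)}(\nu,0)\to0$ for some sequence $w^i\to w^*=(x^*,\zeta(x^*))$.*

*Proof.* Otherwise there are $\sigma>0$ and a closed ball $B$ centred at $w^*$ on which $\|P_{D(w,0)}(\nu,0)\|>\sigma$. Normalizing this projection gives, for each $w\in B$, a unit vector $v\in D(w,0)$ with $\langle(\nu,0),v\rangle>\sigma$.

For $t\in(0,1)$, the open set $\{(x,z):x\in U,\ \|R(x)-x\|<t^2\}$ contains the zeros of $Q$, and it grows with $t$. By compactness there is a nondecreasing function $\eta:(0,1)\to(0,\infty)$ such that

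$$w=(x,z)\in B,\quad Q(w)\le\eta(t)\quad\Longrightarrow\quad x\in U,\quad\|R(x)-x\|<t^2.$$

By (4), the vector $v$ chosen at $w_0$ satisfies $\nabla Q(w)^Tv<\eta(t_0/2)\le\eta(t)$ for $(w,t)$ near $(w_0,t_0)$. A partition of unity thus gives a smooth map $V$ on $\operatorname{int}B\times(0,1)$ with

$$\|V\|\le1,\qquad\langle(\nu,0),V\rangle>\sigma,\qquad\nabla Q(w)^TV(w,t)<\eta(t).$$

For $y\in\Omega$ near $x^*$ and small $t>0$, follow the autonomous field $V(\cdot,t)$ for time $t$, starting at $(y,\zeta(y))$. At the endpoint $Q\le t\eta(t)\le\eta(t)$. Let $H(y,t)$ be the image under $R$ of the $x$-component of the endpoint, and set $H(y,0)=y$. Then

$$\|H(y,t)-y\|\le t+t^2,\qquad\langle\nu,H(y,t)-y\rangle\ge\sigma t-\|\nu\|t^2.$$

The map $H$ is continuous for $t>0$, and the first inequality gives continuity at $t=0$. For small $t$, the map $H(y,t/2)$ satisfies (2) with $\sigma/4$ in place of $\sigma$. This contradicts $\nu\in N(x^*)$. $\square$

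*Proof of Theorem 1(a).* Take $\theta\in\Delta$, $\nu\in N(x^*)$ and the sequence of Lemma 1. By (5) and the nonexpansiveness of projections,

$$\limsup_i\|d(w^i,\theta,\gamma)\|\le\Big\|\sum_l\theta_l\nabla f_l(x^*)+\nu\Big\|.$$

Now minimize over $\theta$ and $\nu$. $\square$

## 3 A DESCRIPTION THAT IS BEST FOR ALL OBJECTIVES

We need small neighbourhoods of $\Omega\times\{0\}$ whose unit normals have $x$-components close to $N$. When the auxiliary variables are scaled down, the only normals that keep a sizeable $x$-component come from points where the derivatives in the auxiliary variables nearly vanish. The next lemma controls these points.

Its function $\Psi$ is a penalized squared distance from $x$ to a point near $\Omega$. As a periodic variable $s$ advances, this point is passed through finitely many of the deformations (2). The resulting decrease is spread over the whole period, which makes $\partial_s\Psi$ negative wherever an unwanted normal could appear.

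**Lemma 2** *Let $\Omega$ be as in Theorem 1, let $0<\delta\le1/2$, and put $B=B(0,1/\delta)$. There are an integer $q\ge1$ and a $C^\infty$ function $\Psi(x,s,a,b)$ on $\mathbb R^n\times(\mathbb R/q\mathbb Z)\times\mathbb R^n\times\mathbb R^n$, bounded below, such that:*

*(i) $\Psi(x,0,x,x)=0$ for all $x\in\Omega$;*

*(ii) the set $\{x\in B,\ \Psi\le2\delta^2\}$ is compact, and $\operatorname{dist}(x,\Omega)\le3\delta$ on it;*

*(iii) if $x\in B$, $\Psi=\delta^2$ and $\nabla_{(s,a,b)}\Psi=0$, then $\nabla_x\Psi\ne0$ and*

$$\operatorname{dist}\Big(\Big(x,\frac{\nabla_x\Psi}{\|\nabla_x\Psi\|}\Big),\operatorname{gph}N\Big)<2\delta.$$

*Proof.* Write $\varphi(y,x)=\|y-x\|^2$.

**Step 1. Finitely many deformations.** Consider the compact set

$$Z=\Big\{(y,x)\in\Omega\times B:\ \|x-y\|=\delta,\ \operatorname{dist}\Big(\Big(x,\frac{x-y}{\delta}\Big),\operatorname{gph}N\Big)\ge2\delta\Big\}.$$

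If $(y_0,x_0)\in Z$, then $(y_0,(x_0-y_0)/\delta)$ is at distance at least $\delta$ from $\operatorname{gph}N$. Thus $\nu_0=x_0-y_0\notin N(y_0)$, and the corresponding map in (2) satisfies

$$\varphi(H(y,t),x)\le\varphi(y,x)-2\sigma t+2\|x-y-\nu_0\|\,t+t^2\le\varphi(y,x)-\sigma t$$

for $(y,x)$ near $(y_0,x_0)$ and small $t$.

Rescale time and take a finite subcover of $Z$. We obtain $M\ge1$, points $(y_j,x_j)$, radii $\varepsilon_j>0$ and continuous maps $H_j$ with values in $\Omega$, for $j=1,\dots,q$, such that

$$\|H_j(y,t)-y\|\le Mt,\qquad\varphi(H_j(y,t),x)\le\varphi(y,x)-t \tag{6}$$

for $y\in\Omega\cap B(y_j,2\varepsilon_j)$, $x\in B(x_j,\varepsilon_j)$ and $t\in[0,\varepsilon_j]$. We also obtain smooth functions $\alpha_j(y,x)\in[0,1]$, supported in the interior of $B(y_j,\varepsilon_j)\times B(x_j,\varepsilon_j)$, such that

$$\omega=\alpha_1+\dots+\alpha_q>0\quad\text{on } Z.$$

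If $Z$ is empty, take $q=1$ and $\alpha_1=0$; no deformation is then used.

We will choose first a small $\tau>0$, with $M\tau\le\min_j\varepsilon_j$, and then a large $K\ge1$. **The constants in $O(\cdot)$ are independent of $\tau$ and $K$. The symbol $o(1)$ refers to $K\to\infty$ with $\tau$ fixed.**

**Step 2. A penalty function.** Let $U_\tau=\{a\in U:\|R(a)-a\|<\tau^2\}$. Choose a smooth $\psi:\mathbb R^n\to[0,1]$ equal to $0$ on $\Omega$ and to $1$ outside $U_\tau$. By Sard's theorem it has a regular value $c\in(0,1)$. Define $W=\exp(-1/(\psi-c))$ where $\psi>c$, and $W=0$ elsewhere.

The function $W$ is smooth, and its zero set lies in $U_\tau$. Where $W>0$ we have $\|\nabla W\|=W\|\nabla\psi\|/(\psi-c)^2$. Since $c$ is a regular value,

$$W/\|\nabla W\|\to0\quad\text{along bounded sequences on which } 0<W\to0. \tag{7}$$

**Step 3. Descent maps that depend slowly on $x$.** Let

$$S=\{(a,x):\ W(a)=0,\ x\in B,\ \|a-x\|\le1\}.$$

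We construct smooth maps $T_j:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, with $T_j(a,x)-a$ compactly supported, such that on $S$

$$\psi(T_j)<c,\qquad\|T_j-a\|=O(\tau),\qquad\|D_xT_j\|=O(\tau), \tag{8}$$

$$\varphi(T_j(a,x),x)\le\varphi(a,x)-\tau\alpha_j(a,x)+O(\tau^2). \tag{9}$$

For $y\in\Omega\cap B(y_j,\varepsilon_j)$ and a large integer $J$, apply $H_j(\cdot,\tau/J)$ to $y$ successively $J$ times. The iterates stay in $B(y_j,2\varepsilon_j)$. Interpolating them linearly gives a continuous map $Y_j(y,t)$, $0\le t\le\tau$, that is $M$-Lipschitz in $t$ and has $Y_j(y,0)=y$. By (6) and the convexity of $\varphi(\cdot,x)$,

$$\varphi(Y_j(y,t),x)\le\varphi(y,x)-t\quad\text{for } x\in B(x_j,\varepsilon_j).$$

The values of $Y_j$ lie within $M\tau/J$ of a fixed compact subset of $\Omega$. Hence $\psi(Y_j)<c$ if $J$ is large.

On $U_\tau\times\mathbb R^n$ put

$$\widetilde T_j(a,x)=Y_j\big(R(a),\tau\alpha_j(R(a),x)\big),$$

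with the value $R(a)$ when $\alpha_j(R(a),x)=0$. This map is continuous and $O(\tau)$-Lipschitz in $x$. On $S$ it satisfies (9) and the first two conditions of (8).

A sufficiently fine mollification near the compact set $S$ preserves these properties, including the Lipschitz constant in $x$. Patching it with the map $(a,x)\mapsto a$ outside a neighbourhood of $S$ gives $T_j$. We will not need any bound on $D_aT_j$ that is uniform in $\tau$.

**Step 4. Definition of $\Psi$.** For $j=0,\dots,q$ set

$$\varphi_{j,s}=\varphi+\tau\Big(\alpha_1+\dots+\alpha_j-\frac sq\,\omega\Big).$$

Then $\varphi_{0,0}=\varphi$ and $\varphi_{q,s}=\varphi_{0,s-q}$. We divide $[-\frac13,q-\frac13]$ into intervals of two kinds.

On the *transfer interval* $[j-\frac23,j-\frac13]$, $j=1,\dots,q$, let

$$\Psi=(1-\lambda(s))A_0+\lambda(s)A_1,$$

where

$$A_0=\varphi_{j-1,s}(a,x)+KW(a)+K\|b-T_j(a,x)\|^2,$$

$$A_1=\varphi_{j,s}(b,x)+KW(b)+\|b-a\|^2.$$

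Here $\lambda$ is a fixed smooth function that increases from $0$ to $1$, has $\lambda'>0$ in the interior of the interval, and is flat at both endpoints.

On the *reset interval* $[j-\frac13,j+\frac13]$, $j=0,\dots,q-1$, let

$$\Psi=\varphi_{j,s}(y,x)+KW(y)+\|v\|^2,$$

where

$$(y,v)=\begin{cases}\big((1-t)b+ta,\ b-a\big),&s\le j,\\[2pt] \big(a,\ K^{t/2}[\,b-(1-t)a-tT_{j+1}(a,x)\,]\big),&s\ge j.\end{cases}$$

On each half of the interval, $t=t(s)$ goes smoothly from $0$ to $1$ and is constant near the endpoints. At $s=j$ both formulas give $(a,b-a)$. For every $(s,x)$, the map $(a,b)\mapsto(y,v)$ is a diffeomorphism of $\mathbb R^{2n}$.

Adjacent formulas agree to infinite order, also when $q-\frac13$ is identified with $-\frac13$. Thus $\Psi$ is smooth and periodic in $s$. It satisfies $\Psi\ge-O(\tau)$, and (i) holds.

We now check (ii). On a transfer interval, both $A_0$ and $A_1$ are at least $-O(\tau)$, and one of them has weight at least $1/2$. If $\Psi\le2\delta^2$, that one is at most $4\delta^2+O(\tau)$. This bounds $a$ and $b$, because $T_j-a$ is bounded. For small $\tau$ it also gives a point $y\in\{a,b\}$ with

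$$\|y-x\|^2+KW(y)\le5\delta^2.$$

On a reset interval the same inequality holds for the coordinate $y$, and bounds on $(y,v)$ give bounds on $(a,b)$. In both cases $\operatorname{dist}(y,\Omega)\le\tau^2+o(1)$. Since $\sqrt5<3$, property (ii) holds for small $\tau$ and large $K$.

**Step 5. The critical points.** Consider the points at which $x\in B$, $\Psi=\delta^2$ and $\nabla_{(s,a,b)}\Psi=0$. We claim that each of them has an associated $y\in\mathbb R^n$ such that, uniformly over these points,

$$\operatorname{dist}(y,\Omega)+\big|\,\|x-y\|^2-\delta^2\big|+\omega(y,x)+\|\nabla_x\Psi-2(x-y)\|\le O(\tau)+o(1). \tag{10}$$

Suppose first that $s$ lies in a reset interval. The derivatives in the coordinates $(y,v)$ vanish, so $v=0$ and $K\nabla W(y)=-\nabla_y\varphi_{j,s}(y,x)$. The equation $\Psi=\delta^2$ bounds $y$ and $KW(y)$. Hence $K\nabla W(y)$ is bounded, and (7) gives $KW(y)=o(1)$. Since the $(y,v)$-derivatives vanish, the chain rule also gives

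$$0=\partial_s\Psi=-\frac\tau q\,\omega(y,x),\qquad\nabla_x\Psi=\nabla_x\varphi_{j,s}(y,x).$$

These facts imply (10).

Suppose now that $s$ is interior to a transfer interval. Then

$$0=\partial_s\Psi=\lambda'(A_1-A_0)-\frac\tau q\big[(1-\lambda)\omega(a,x)+\lambda\omega(b,x)\big]. \tag{11}$$

Therefore $A_1\ge A_0$, and so $A_0\le\Psi=\delta^2$. For small $\tau$ this yields

$$\|a-x\|^2+KW(a)+K\|b-T_j(a,x)\|^2\le1.$$

It follows that $\operatorname{dist}((a,x),S)=o(1)$ and $b=T_j(a,x)+o(1)$. By (8), we have $\|b-a\|\le O(\tau)+o(1)$, and $W$ vanishes near $b$ when $K$ is large.

Put $u=2(1-\lambda)K(b-T_j(a,x))$. The equations $\nabla_b\Psi=0$ and $\nabla_a\Psi=0$ read

$$u=-\lambda\big[\nabla_y\varphi_{j,s}(b,x)+2(b-a)\big],$$

$$(1-\lambda)K\nabla W(a)=(D_aT_j)^Tu+2\lambda(b-a)-(1-\lambda)\nabla_y\varphi_{j-1,s}(a,x).$$

The first gives $\|u\|=O(1)$ for large $K$, and hence

$$(1-\lambda)K\|b-T_j\|^2=\tfrac12\langle u,b-T_j\rangle=o(1).$$

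The second shows that $(1-\lambda)K\nabla W(a)$ stays bounded as $K\to\infty$ with $\tau$ fixed. By (7), $(1-\lambda)KW(a)=o(1)$. Consequently

$$\delta^2=\Psi=\|x-a\|^2+O(\tau)+o(1).$$

The bound on $D_xT_j$ in (8) gives

$$\nabla_x\Psi=(1-\lambda)\nabla_x\varphi_{j-1,s}(a,x)+\lambda\nabla_x\varphi_{j,s}(b,x)-(D_xT_j)^Tu=2(x-a)+O(\tau)+o(1).$$

Finally, by $W(b)=0$ and (9),

$$A_1-A_0\le\varphi(b,x)-\varphi(a,x)+\tau\alpha_j(a,x)+O(\tau\|b-a\|)+\|b-a\|^2\le O(\tau^2)+o(1).$$

Substituting in (11) and dividing by $\tau$, we obtain $\omega(a,x)\le O(\tau)+o(1)$. This proves (10) with $y=a$.

**Step 6. Choice of the parameters.** Let $\tau\to0$. For each $\tau$ choose $K$ so large that (ii) holds and the term $o(1)$ in (10) is at most $\tau$.

Suppose that (iii) fails along a sequence of these choices. By (10), a subsequence of the associated pairs converges to some $(y,x)\in\Omega\times B$ with $\|x-y\|=\delta$ and $\omega(y,x)=0$, and $\nabla_x\Psi\to2(x-y)\ne0$. The failure of (iii) then gives $(y,x)\in Z$. This contradicts $\omega>0$ on $Z$. $\square$

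We next turn $\Psi$ into a function on Euclidean space. Write $\Omega_0=\Omega\times\{0\}\subset\mathbb R^n\times\mathbb R^{2n+2}$.

**Lemma 3** *Under the assumptions of Lemma 2, there is a $C^\infty$ function $\Gamma:\mathbb R^n\times\mathbb R^{2n+2}\to[0,1]$ that vanishes on a neighbourhood of $\Omega_0$ and has the following properties at every $w=(x,z)$ with $\|x\|\le1/\delta$:*

*(i) if $\operatorname{dist}(w,\Omega_0)>4\delta$, then $\Gamma(w)=1$;*

*(ii) if $\nabla\Gamma(w)\ne0$, then $\operatorname{dist}\big((x,\nabla_x\Gamma(w)/\|\nabla\Gamma(w)\|),\operatorname{gph}N\big)\le4\delta$.*

*Proof.* Write $z=(z_1,z_2,z_3)\in\mathbb R^n\times\mathbb R^n\times\mathbb C$. For $z_3\ne-1$, define $\xi\in\mathbb R$ and $s\in\mathbb R/q\mathbb Z$ by $1+z_3=\exp(\xi+2\pi\mathrm i s/q)$, and set

$$\Phi(x,z)=\Psi(x,s,x+z_1,x+z_2)+\xi^2.$$

Then $\Phi=0$ on $\Omega_0$, and $\Phi\to\infty$ uniformly as $z_3\to-1$. The set $E=\{x\in B,\ \Phi\le2\delta^2\}$ is compact, and $\operatorname{dist}(x,\Omega)\le3\delta$ on it. Where $\nabla_z\Phi=0$ we have $\xi=0$, $\nabla_{(s,a,b)}\Psi=0$ and $\nabla_x\Phi=\nabla_x\Psi$.

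Let $\mathcal O$ be the open set on which $\nabla_x\Phi\ne0$ and $(x,\nabla_x\Phi/\|\nabla_x\Phi\|)$ is at distance less than $2\delta$ from $\operatorname{gph}N$. By Lemma 2(iii) and compactness, there is $\kappa\in(0,\delta^2)$ such that $\|\nabla_z\Phi\|\ge\kappa$ at all points of $E\setminus\mathcal O$ where $|\Phi-\delta^2|\le\kappa$.

Take a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,\delta^2-\kappa]$ and to $1$ on $[\delta^2+\kappa,\infty)$. For $\eta>0$ put

$$\Gamma(x,z)=\chi(\Phi(x,z/\eta)),$$

with the value $1$ when $z_3=-\eta$. This function is smooth and vanishes near $\Omega_0$. If $\eta$ is small, $x\in B$ and $\Gamma(x,z)<1$, then $\operatorname{dist}(x,\Omega)\le3\delta$ and $\|z\|\le\delta$. This gives (i).

Where $\nabla\Gamma\neq0$, it is a positive multiple of $(\nabla_x\Phi,\eta^{-1}\nabla_z\Phi)$ evaluated at $(x,z/\eta)$. Put $\nu=\nabla_x\Gamma/\|\nabla\Gamma\|$.

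If $(x,z/\eta)\in\mathcal O$, then $\nu$ is $\nabla_x\Phi/\|\nabla_x\Phi\|$ multiplied by a number in $(0,1]$. Property (ii) follows because the values of $N$ are cones.

Otherwise $\|\nu\|\le\eta\kappa^{-1}\max_E\|\nabla_x\Phi\|\le\delta$ for small $\eta$. Property (ii) follows because $\Omega\times\{0\}\subset\operatorname{gph}N$. $\square$

*Proof of Theorem 1(b).* Choose $\delta_i$ and functions $\Gamma_i$ from Lemma 3 recursively, starting with $\delta_1=1/2$. Take $\delta_{i+1}\le\delta_i/2$ so small that

$$\Gamma_i(w)=0\quad\text{whenever }\|x\|\le1/\delta_i\text{ and }\operatorname{dist}(w,\Omega_0)\le4\delta_{i+1}. \tag{12}$$

Take $c_i>0$ so that all derivatives of $c_i\Gamma_i$ of order at most $i$ are bounded by $2^{-i}$ on $B(0,i)$. Then

$$G=\sum_{i\ge1}c_i\Gamma_i$$

is $C^\infty$ and nonnegative, and its zero set is $\Omega_0$. No objective has entered its construction.

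Fix $x^*\in\Omega$, and fix $i_0$ with $\|x^*\|<1/\delta_{i_0}$. Near $(x^*,0)$ we have $\|x\|\le1/\delta_{i_0}$, and the functions $\Gamma_i$ with $i<i_0$ vanish. Suppose that $\nabla\Gamma_j(w)\ne0$ at such a point. Then $\Gamma_j(w)<1$, so $\operatorname{dist}(w,\Omega_0)\le4\delta_j$. By (12), every $\Gamma_i$ with $i<j$ takes its minimum value $0$ at $w$, and therefore has zero gradient there.

Thus at most one term contributes to $\nabla G(w)$. Its index tends to infinity as $w\to(x^*,0)$, because each $\Gamma_i$ vanishes near $\Omega_0$. By Lemma 3(ii) and the closedness of $\operatorname{gph}N$,

$$\text{every limit of }\ \nabla_xG(w)/\|\nabla G(w)\|\ \text{ as } w\to(x^*,0),\ \nabla G(w)\neq0,\ \text{ belongs to } N(x^*). \tag{13}$$

Now let $F$ and $\gamma$ be arbitrary. Take $w^i=(x^i,z^i)\to(x^*,0)$ and $\theta^i\in\Delta$, and put $u^i=\sum_l\theta^i_l\nabla f_l(x^i)$. Since $G\ge0$, we have $D(w^i,\gamma)=\{v:\nabla G(w^i)^Tv\le0\}$. Hence

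$$d(w^i,\theta^i,\gamma)=-(u^i,0)-\mu_i\nabla G(w^i),\qquad\mu_i\ge0,\qquad\|\mu_i\nabla G(w^i)\|\le\|u^i\|. \tag{14}$$

In particular $\|d(w^i,\theta^i,\gamma)\|\ge\|u^i+\mu_i\nabla_xG(w^i)\|$. Both $u^i$ and $\mu_i\nabla_xG(w^i)$ are bounded. The limit points of the first lie in $\operatorname{co}\{\nabla f_l(x^*)\}$, and by (13) those of the second lie in $N(x^*)$. This proves the reverse of inequality (3). $\square$

The set whose distance from $0$ appears in (3) is closed, so we obtain the following characterization.

**Corollary 1** *Let $\Omega$ be closed and locally contractible, and let $F\in C^1$, $\gamma\in[-\infty,0]$ and $x^*\in\Omega$. The following are equivalent:*

1. *$x^*$ satisfies $MAGP(\gamma)$ in every description of $\Omega$, with auxiliary variables allowed;*
2. *$x^*$ satisfies $MAGP(\gamma)$ in the description $G\le0$;*
3. *for some $\theta\in\Delta$, the restriction of $\sum_l\theta_lf_l$ to $\Omega$ has zero weak slope at $x^*$.*

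The corollary also holds with the multiobjective AKKT condition of [6] in place of MAGP. Indeed, $MAGP(0)$ implies AKKT by Farkas' lemma. For $G\le0$ the two conditions coincide, because the norm of the vector in (14) is $\min_{\mu\ge0}\|(u^i,0)+\mu\nabla G(w^i)\|$.

## 4 AUXILIARY VARIABLES AND UNDECIDABILITY

We do not know how far the number $2n+2$ can be lowered. The next result shows that it cannot be lowered to zero, even for one fixed linear objective.

**Theorem 2** *There is a finite union of polyhedral cones $\Omega\subset\mathbb R^4$ such that, for the objective $f(x)=x_4$ and every $\gamma\in[-\infty,0]$, the origin satisfies $MAGP(\gamma)$ in every description without auxiliary variables, but not in the description $G\le0$.*

*Proof.* Let $\ell:\mathbb R\to\mathbb R^3$ be a piecewise linear embedding whose image is a long trefoil knot, with $\ell(u)=(u,0,0)$ for $|u|\ge1$. Define

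$$\Lambda(u,t)=\begin{cases}\big(|t|\,\ell(u/|t|),\ t\big),&t<0,\\ (u,0,0,t),&t\ge0,\end{cases}\qquad\Omega=\Lambda(\mathbb R^2).$$

The map $\Lambda$ is continuous, injective, and linear on each of finitely many sectors. It is therefore a Lipschitz homeomorphism onto a finite union of polyhedral cones. After rescaling time, the map $H(\Lambda(u,t),t')=\Lambda(u,t-t')$ satisfies (2) for $\nu=-\nabla f$. By Theorem 1(b), the origin is not MAGP for $G\le0$.

Suppose that the origin fails $MAGP(\gamma)$ in a description with $k=0$. By (4) and (5), there are $\sigma\in(0,1)$ and $\varepsilon>0$ such that each $x\in B(0,2\varepsilon)$ has a unit vector $v$ with $v_4<-\sigma$ and $\nabla Q(x)^Tv\le0$. Patching the vectors $-v$ by a partition of unity gives a smooth field $V$ on $\operatorname{int}B(0,2\varepsilon)\setminus\Omega$ with

$$\|V\|\le1,\qquad V_4>\sigma,\qquad\nabla Q^TV>-Q.$$

Let $X=\{\|x\|<\sigma\varepsilon\}\setminus\Omega$. Along a trajectory of $V$ starting in $X$, the function $Q$ decays at most exponentially. The trajectory therefore exists up to time $\varepsilon$ and avoids $\Omega$. It ends in $X'=\{x_4>0\}\setminus\Omega$.

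Thus the inclusion $X\to\mathbb R^4\setminus\Omega$ factors, up to homotopy, through $X'$. The space $X'$ is the product of an interval with the complement of a line in $\mathbb R^3$, so its fundamental group is $\mathbb Z$.

Since $\Omega$ is a cone, the inclusion is a homotopy equivalence. Both of its spaces are homotopy equivalent to the complement in the unit sphere $S^3$ of the trefoil $\Omega\cap S^3$. The trefoil group is not abelian, so an isomorphism of it cannot factor through $\mathbb Z$. This is a contradiction. $\square$

Theorem 1(b) is an existence statement, and the set of points that it identifies cannot be computed in general. Given a graph with vertices $1,\dots,n$ and edge set $\mathcal E$, consider

$$\text{Minimize }-\sum_{i=1}^nx_i\quad\text{subject to}\quad x\ge0,\quad x_ix_j=0\ \ (\{i,j\}\in\mathcal E). \tag{15}$$

The origin is the worst feasible point. Let $\Omega$ be the feasible set, and let $\Sigma=\{x\in\Omega:\sum_ix_i=1\}$.

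**Theorem 3** *For any $\gamma\in[-\infty,0]$, the origin of (15) satisfies $MAGP(\gamma)$ in every description of $\Omega$, with auxiliary variables allowed, if and only if $\Sigma$ is not contractible. No algorithm decides this property from the graph.*

*Proof.* Let $e=(1,\dots,1)$. By Theorem 1, the first assertion amounts to saying that $e\notin N(0)$ if and only if $\Sigma$ is contractible.

Suppose that $H$ satisfies (2) at the origin with $\nu=e$. For $y\in\Sigma$ and $0\le t\le\varepsilon$, we have $\langle e,H((\varepsilon-t)y,t)\rangle\ge\varepsilon-t+\sigma t>0$. Hence

$$(y,t)\mapsto\frac{H((\varepsilon-t)y,t)}{\langle e,H((\varepsilon-t)y,t)\rangle}$$

is a homotopy in $\Sigma$ from the identity to a constant map.

Conversely, let $C:\Sigma\times[0,1]\to\Sigma$ be continuous, with $C(\cdot,0)$ constant and $C(\cdot,1)$ the identity. For $y\in\Sigma$, $s\ge0$ and $t>0$, set

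$$H(sy,t)=(s+t)\,C\big(y,\min\{1,s/t\}\big),\qquad H(sy,0)=sy.$$

Considering the cases $s\ge t$ and $s\le t$ shows that $\|H(x,t)-x\|\le3t$. Also $\langle e,H(x,t)-x\rangle=t$. The map is well defined and continuous at $s=0$ because $C(\cdot,0)$ is constant, and it is continuous at $t=0$ by the displacement bound. So $H(x,t/3)$ satisfies (2).

Every nonempty finite simplicial complex is homeomorphic to some $\Sigma$, by an explicit construction. Take its nonempty faces as the vertices of a graph, and join two faces when neither contains the other. Then $\Sigma$ is the barycentric subdivision of the complex. By a theorem of Novikov, no algorithm decides whether a finite simplicial complex is contractible (see [16, Appendix]). $\square$

For the graph with two vertices and one edge, $\Sigma$ consists of two points. Thus $(1,1)\in N(0)$, although $(1,1)$ is not a limiting normal to $\Omega$. The origin is then a C-stationary point [8] that no description removes.

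For a given description by polynomials with rational coefficients, $MAGP(0)$ at the origin of (15) is a first-order sentence over the reals, so it is decidable by Tarski's theorem. By Theorem 3, no algorithm can therefore convert every problem (15) into such a description with the property in Theorem 1(b).
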